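\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bpi}{\bar\pi}
\newcommand{\Id}{\mathrm I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IS}{I_{\mathrm{MStein}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\avg}{avg}
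\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Sharp Descent Lemma and Finite-Particle Rates for\\
Mirrored Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the mirrored targets $\bpi=\exp(-V)$, $V\in C^2$, for which
Mirrored Stein Variational Gradient Descent (MSVGD) has a path-independent
descent lemma in the population limit. Such a lemma holds for all kernels with
a bounded, Lipschitz, $C^1$ feature map if and only if the largest eigenvalue of
$\nabla^2V$ has an exponential moment under $\bpi$. This condition follows from
$(L_0,L_1)$-smoothness alone, so the tail and growth assumptions of Sun and
Richt\'arik can be dropped. For every even convex $V$ satisfying the condition,
our step-size is within an absolute factor of the largest one that works for
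all kernels with the same bounds. If $\norm{\nabla^2V}_{\op}$ has an
exponential moment and the kernel has bounded second derivatives, we also show
that MSVGD with $N$ particles reaches average Mirrored Stein Fisher information
$\cO(1/N)$ in $N$ iterations with high probability. The best previous guarantee
needs a bounded Hessian and $N^2$ iterations.
\end{abstract}

\section{Introduction}

To minimize a function $F$ over a convex set $\Omega\subset\R^d$, mirror
descent \cite{NY} maps $\Omega$ onto $\R^d$ by the gradient of a convex
function $\Psi$ and takes its steps there:
\[
\nabla\Psi(\theta_{n+1})=\nabla\Psi(\theta_n)-\gamma\nabla F(\theta_n).
\]
The same change of variables helps in sampling from $\pi\propto\exp(-F)$ on
$\Omega$. Mirrored Stein Variational Gradient Descent (MSVGD) \cite{SLM} runs
SVGD \cite{LW} on the mirrored target $\bpi=\nabla\Psi_\#\pi=\exp(-V)$ and maps
the particles back.

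The basic guarantee for this method is a descent lemma: in the population
limit, each step lowers the Kullback--Leibler (KL) divergence by at least
$\gamma/2$ times the Mirrored Stein Fisher information. Sun and Richt\'arik
\cite[Theorem 1]{SR} proved it, with a step-size that can be fixed in advance,
under three conditions on the target:
\begin{equation}\label{eq:SR}
\norm{\nabla^2V}_{\op}\le L_0+L_1\norm{\nabla V},\qquad
\norm{\nabla V(x)}\le C_p(\norm x^p+1),\qquad
\int e^{s\norm{x-x_0}^p}d\bpi<\infty .
\end{equation}
They left the finite-particle algorithm open. We replace \eqref{eq:SR} by one
necessary and sufficient condition, find the right step-size, and analyze the
finite-particle algorithm.

\subsection{Related work}

Descent lemmas for population SVGD go back to Liu \cite{Liu} and Korba et al.\
\cite{Korba}, whose step-sizes depend on the trajectory. Salim et al.\
\cite{Salim} removed this dependence for smooth $V$ under Talagrand's
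$\mathrm T_1$ inequality. The papers \cite{SKR,SR} extended the argument to the
$(L_0,L_1)$-smoothness of \cite{Zhang}, using polynomial growth and a transport
inequality. Recently Liu, Ghosh, Lu and Nowicki \cite{LGLN} dispensed with
transport inequalities for upper smooth $V$, which for $V\in C^2$ means
$\nabla^2V\preceq\beta\Id$. They do so by bounding the mean gradient and the
Stein discrepancy by the KL divergence, an idea that we also use. Upper
smoothness and $(L_0,L_1)$-smoothness are incomparable. For $C^2$ potentials
our condition contains both.

With $N$ particles, Shi and Mackey \cite{SM} obtained squared Stein discrepancy
$\cO(1/\log\log N)$. Banerjee, Balasubramanian and Ghosal \cite{BBG} obtained
$\cO(1/N)$ by comparing the joint law of the particles with the product target,
and our proof is a pathwise version of their entropy computation. In discrete
time they need a growth condition and at least $N^2$ iterations.
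Theorem 3 of \cite{LGLN} removes the growth condition and uses $N^2$
iterations. All these discrete-time results assume a bounded Hessian. Anchored
SVGD \cite{DBL} treats non-smooth targets by changing the algorithm.

In optimization, \cite{LGP,AIL} study functions whose Hessian is bounded in
terms of the optimality gap. Our proof shows that the KL divergence has this
property along kernel directions, and we borrow the letters $H_0,H_1$ from
\cite{AIL}.

\subsection{Contributions}

\begin{itemize}
\item We prove the descent lemma when $\lambda_{\max}(\nabla^2V)$ has an
exponential moment under $\bpi$ (Theorem~\ref{thm:main}). The first condition
in \eqref{eq:SR} implies this by itself. For upper smooth $V$, the
constant-step complexity improves from $R^2/\varepsilon$ in \cite{LGLN} to
$R^{3/2}/\varepsilon$, where $R\ge1$ bounds the initial KL divergence.
\item We show that the condition is necessary for a guarantee covering all
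admissible kernels, and that for each even convex $V$ the step-size of such a
guarantee cannot be improved beyond an absolute factor
(Theorem~\ref{thm:converse}).
\item Under the two-sided form of the condition, we prove the rate
$\cO(1/n+1/N)$ for $n$ steps of MSVGD with $N$ particles
(Theorem~\ref{thm:particles}). This covers every $(L_0,L_1)$-smooth $C^2$
potential, and the iteration count is new even for bounded Hessians.
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:prelim} fixes notation and recalls the algorithm.
Section~\ref{sec:assump} states the assumptions, Section~\ref{sec:main} gives
the results, and Section~\ref{sec:concl} discusses their limits. The proofs are
in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\norm\cdot$ for the Euclidean norm, and $\norm\cdot_{\op}$,
$\norm\cdot_{\HS}$, $\norm\cdot_{\tr}$ for the operator, Hilbert--Schmidt and
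trace norms. The letter $v$ always denotes a unit vector, and $\partial_v$ is
the derivative in that direction. The Jacobian matrix of $h$ is $Jh$. The
matrix $P(x)$ is $\nabla^2V(x)$ with its negative eigenvalues replaced by zero.
We identify measures with their densities. The symbol $\tilde\cO$ hides powers
of $\log d$.

\subsection{Relative Entropy}

Put $\cF(\nu)=\KL(\nu\mid\bpi)$, and let $\cC$ be the set of compactly
supported probability measures on $\R^d$ with $\cF<\infty$. The functional
$\cF$ is nonnegative, convex and weakly lower semicontinuous. Let $\nu_E$ be
$\nu$ conditioned on $E$, and let $\nu^M$ be $\nu$ conditioned on
$\{\norm x\le M\}$. If $\cF(\nu)<\infty$, then $\cF(\nu^M)\to\cF(\nu)$, and
splitting the defining integral over $E$ and $E^c$ gives
\begin{equation}\label{eq:cond}
\nu(E)\,\cF(\nu_E)\le\cF(\nu)+\log2 .
\end{equation}
The Donsker--Varadhan inequality states that
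$\int f\,d\nu\le\cF(\nu)+\log\int e^fd\bpi$ for $f$ bounded below. Conversely,
for continuous $f$,
\begin{equation}\label{eq:dual}
\int f\,d\nu\le\cF(\nu)+c\ \text{ for all }\nu\in\cC
\quad\Longrightarrow\quad\int e^fd\bpi\le e^c,
\end{equation}
as one sees by taking $\nu\propto\mathbf 1_{\{\norm x\le M\}}e^f\bpi$ and
letting $M\to\infty$.

\subsection{Mirrored Stein Variational Gradient Descent (MSVGD)}

Let $k$ be a positive semidefinite kernel on $\Omega$, with reproducing kernel
Hilbert space $\cH_0$, and let $\cH=\cH_0^d$. With $\Psi^*$ the convex
conjugate of $\Psi$, define
\[
\Phi(x)=k(\nabla\Psi^*(x),\cdot),\qquad
\kappa(x,y)=\inner{\Phi(x)}{\Phi(y)}_{\cH_0}.
\]
We view $h\in\cH$ as the vector field
$h(x)=(\inner{h_i}{\Phi(x)}_{\cH_0})_{i\le d}$ on $\R^d$. Its Gram matrix
$G_h=(\inner{h_i}{h_j}_{\cH_0})_{i,j}$ has trace $\norm h_\cH^2$. We will also
use the smaller norm $\norm h_*=\norm{G_h}_{\op}^{1/2}$.

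If $\int\norm{\nabla V}d\nu<\infty$, set
$g_\nu=\int(\Phi\nabla V-\nabla\Phi)\,d\nu\in\cH$, so that
\begin{equation}\label{eq:stein}
\inner{g_\nu}{h}_\cH=\int\big(\inner{\nabla V}{h}-\dv h\big)\,d\nu,
\qquad h\in\cH .
\end{equation}
For $\mu$ on $\Omega$ write $\bar\mu=\nabla\Psi_\#\mu$. Then
$\KL(\mu\mid\pi)=\cF(\bar\mu)$, and the \emph{Mirrored Stein Fisher
information} is
\[
\IS(\mu\mid\pi)=\norm{g_{\bar\mu}}_\cH^2 .
\]
This is the squared kernel Stein discrepancy of $\bar\mu$ for the kernel
$\kappa$. It agrees with the definition in \cite{SR} for regular densities, by
integration by parts, and it also makes sense for empirical measures. MSVGD is
the iteration
\begin{equation}\label{eq:alg}
\bar\mu_{n+1}=(\Id-\gamma g_{\bar\mu_n})_\#\bar\mu_n,\qquad
\mu_{n+1}=\nabla\Psi^*_\#\bar\mu_{n+1}.
\end{equation}
In the population limit $\bar\mu_0$ has a density. In the finite-particle
algorithm $\bar\mu_n=\frac1N\sum_i\delta_{x_n^i}$, and \eqref{eq:alg} becomes
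\begin{equation}\label{eq:particles}
x_{n+1}^i=x_n^i-\frac\gamma N\sum_{j=1}^N\xi(x_n^i,x_n^j),\qquad
\xi(z,y)=\kappa(z,y)\nabla V(y)-\nabla_y\kappa(z,y).
\end{equation}
Ordinary SVGD is the case $\Omega=\R^d$, $\Psi=\norm\cdot^2/2$.

\section{Assumptions}\label{sec:assump}

\begin{assumption}\label{a:mirror}
The set $\Omega$ is open and convex, $\nabla\Psi:\Omega\to\R^d$ is a $C^1$
diffeomorphism, and $\bpi=\exp(-V)$ is a probability density with
$V\in C^2(\R^d)$.
\end{assumption}

\begin{assumption}\label{a:kernel}
The map $\Phi:\R^d\to\cH_0$ is $C^1$, with $\norm{\Phi(x)}_{\cH_0}\le B_1$ and
$\norm{\partial_v\Phi(x)}_{\cH_0}\le B$ for all $x,v$. Here $B_1>0$ and
$B\ge0$.
\end{assumption}

In \cite{SR}, $\Psi$ is $K$-strongly convex and the mixed second derivatives of
$k$ are at most $B_2^2$ on the diagonal. The chain rule then allows
$B=B_2\sqrt d/K$. Our only further condition for the population limit is the
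following.

\begin{assumption}\label{a:exp}
There are $H_0\ge0$ and $H_1>0$ such that
\[
\int\exp\Big(\frac{\norm{P(x)}_{\op}-H_0}{H_1}\Big)\,d\bpi(x)\le1 .
\]
\end{assumption}

Such constants exist exactly when
$\int e^{s\lambda_{\max}(\nabla^2V)}d\bpi<\infty$ for some $s>0$. If
$\nabla^2V\preceq\beta\Id$, one can take $H_0=\beta$ and any $H_1>0$. The next
lemma covers $(L_0,L_1)$-smoothness, even in one-sided form.

\begin{lemma}\label{lem:L0L1}
Let Assumption~\ref{a:mirror} hold, and let
$\nabla^2V\preceq(L_0+L_1\norm{\nabla V})\Id$ with $L_0\ge0$, $L_1>0$. Then
\[
\int\exp\Big(\frac{L_0+L_1\norm{\nabla V}-H_0}{H_1}\Big)\,d\bpi\le1
\qquad\text{for}\quad H_0=2L_0+10dL_1^2,\quad H_1=8L_1^2 .
\]
In particular Assumption~\ref{a:exp} holds with these constants.
\end{lemma}

Each condition in \eqref{eq:SR} can fail under Assumption~\ref{a:exp}. A Cauchy
law $\bpi$ has a bounded Hessian and violates the third. On $\Omega=(0,1)$ with
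the entropic mirror function, $\pi\propto\exp(-\frac1\theta-\frac1{1-\theta})$
has $V(x)=2\cosh x+\log(1+\cosh x)+c$, which is $(L_0,L_1)$-smooth and violates
the second. The Rosenbrock potential $V=x_1^2+(x_2-x_1^2)^2+c$ violates the
first along $x_2=x_1^2$, and is not upper smooth. It satisfies
Assumption~\ref{a:exp} because $\norm{\nabla^2V}_{\op}\le C(1+V-c)$ and
$\int e^{-V/2}dx<\infty$.

\section{Main Theory}\label{sec:main}

The step-size is governed by two functions of the KL level $R\ge0$:
\[
\Lambda(R)=\sup_{v,\ \cF(\nu)\le R}\int v^\top Pv\,d\nu,\qquad
S(R)=\sup_{v,\ \cF(\nu)\le R}\int|\partial_vV|\,d\nu .
\]
Both are finite by Lemma~\ref{lem:profiles} below, so $g_\nu$ is defined
whenever $\cF(\nu)<\infty$. We begin with a single step, whose size may still
depend on the current iterate.

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{a:mirror}--\ref{a:exp} hold, and let
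$\KL(\mu_n\mid\pi)\le R$ with $R>0$. If
$\gamma(B_1^2\Lambda(R)+4B^2)\le1$ and $2\gamma B\norm{g_{\bar\mu_n}}_*\le1$,
then
\begin{equation}\label{eq:descent}
\KL(\mu_{n+1}\mid\pi)-\KL(\mu_n\mid\pi)\le-\frac\gamma2\,\IS(\mu_n\mid\pi).
\end{equation}
\end{proposition}

The proofs in \cite{SKR,SR} compare the Hessian at a displaced point with the
gradient at the starting point. We instead integrate the Hessian against the
displaced measure, and bound the result by the KL divergence of that same
measure. This gives a closed differential inequality, with no pointwise
comparison. Two lemmas remove the remaining dependence on the iterate.

\begin{lemma}\label{lem:gram}
Under Assumptions~\ref{a:mirror} and \ref{a:kernel}, every $h\in\cH$ satisfies
$h(x)h(x)^\top\preceq B_1^2G_h$ and
\[
\norm{h(x)}\le B_1\norm h_*,\qquad\norm{Jh(x)}_{\op}\le B\norm h_*,\qquad
\norm{Jh(x)}_{\HS}\le B\norm h_\cH .
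\]
Moreover, $\norm{g_\nu}_*\le B_1\sup_v\int|\partial_vV|\,d\nu+B$.
\end{lemma}

\begin{lemma}\label{lem:profiles}
Under Assumptions~\ref{a:mirror} and \ref{a:exp}, $\Lambda$ is positive,
nondecreasing, and continuous on $(0,\infty)$, and
\[
\Lambda(R)\le H_0+H_1R,\qquad S(R)\le3\sqrt{(R+1)\Lambda(R+1)} .
\]
For every $\nu\in\cC$ and every $v$,
\begin{equation}\label{eq:self}
\int\partial_vV\,d\nu\le\sqrt{2\cF(\nu)\,\Lambda(\cF(\nu))}.
\end{equation}
\end{lemma}

\begin{theorem}[Descent lemma]\label{thm:main}
Let Assumptions~\ref{a:mirror}--\ref{a:exp} hold, and let
$\KL(\mu_0\mid\pi)\le R$ with $R>0$. Then \eqref{eq:descent} holds for every
$n\ge0$ whenever
\[
0<\gamma\le\gamma_R:=\frac1{B_1^2\Lambda(R)+2B_1B\,S(R)+4B^2}.
\]
With $L_R=H_0+H_1(R+1)$, one has the explicit bound
\begin{equation}\label{eq:explicit}
\gamma_R^{-1}\le B_1^2L_R+6B_1B\sqrt{L_R(R+1)}+4B^2 .
\end{equation}
\end{theorem}

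The dimension enters only through the constants in the assumptions and through
$R$.

\begin{corollary}[Convergence]\label{cor:pop}
In the setting of Theorem~\ref{thm:main},
\[
\frac1n\sum_{j=0}^{n-1}\IS(\mu_j\mid\pi)\le\frac{2R}{n\gamma}.
\]
Let $R\ge1$, $\gamma=\gamma_R$, and treat $B_1,B,\beta,L_0,L_1$ as constants.
The left side is at most $\varepsilon$ after
\begin{enumerate}
\item[(a)] $\cO(R^{3/2}/\varepsilon)$ iterations if $\nabla^2V\preceq\beta\Id$;
\item[(b)] $\cO(R(R+d)/\varepsilon)$ iterations if $V$ is $(L_0,L_1)$-smooth.
\end{enumerate}
In case (b), suppose that $V(0)$ and $\norm{\nabla V(0)}$ are $\tilde\cO(d)$,
and let $\bar\mu_0$ be uniform on the unit ball. Then $\bar\mu_0\le e^R\bpi$
with $d\le R=\tilde\cO(d)$, and $\tilde\cO(d^2/\varepsilon)$ iterations suffice.
\end{corollary}

\begin{remark}
Suppose the hypotheses of \cite[Theorem 1]{SR} hold, and let
$R=\KL(\mu_0\mid\pi)$. The step-size there is $M(z)$, where $z$ bounds
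$\int\norm{\nabla V}d\nu$ on $\{\cF\le R\}$, and its formula gives
$1/M(z)\ge\max\{B_1^2(L_0+L_1z),\,B(B_1z+B)\}$. Since
$\Lambda(R)\le L_0+L_1z$ and $S(R)\le z$, we always have $\gamma_R\ge M(z)/5$.
For the standard Gaussian start, \cite{SR} has $R=\cO(d^{(p+1)/2})$ and
complexity $\cO(C_{\bpi,p}^p\,d^{p+1}/\varepsilon)$, where the transport
constant $C_{\bpi,p}$ may grow with $d$. Part (b) removes that constant. The
further reduction to $d^2$ comes from the choice of $\bar\mu_0$.
\end{remark}

\begin{remark}
Theorem 2 of \cite{LGLN} obtains a better dependence on $R$ from normalized
steps. Proposition~\ref{prop:step} extends this rate to
Assumption~\ref{a:exp}. Write $I_j=\IS(\mu_j\mid\pi)$ and
$A=B_1^2\Lambda(R)+4B^2$, and use the steps
$\gamma_j=\min\{1/A,\,1/(2B\sqrt{I_j})\}$. Then $\sum_j\gamma_jI_j\le2R$.
Splitting the sum according to the active term and using Cauchy--Schwarz gives
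$\frac1n\sum_{j<n}\sqrt{I_j}\le\sqrt{2AR/n}+4BR/n$.
\end{remark}

\subsection{Necessity of the Condition and Optimality of the Step-Size}

Say that a kernel \emph{has descent at $(R,\gamma)$} if \eqref{eq:descent}
holds for $n=0$ and all $\bar\mu_0\in\cC$ with $\cF(\bar\mu_0)\le R$.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{a:mirror} hold.
\begin{enumerate}
\item[(a)] If the kernel $k\equiv1$ has descent at $(R,\gamma)$ for some
$R,\gamma>0$, then Assumption~\ref{a:exp} holds.
\item[(b)] Let $V$ be even and convex and satisfy Assumption~\ref{a:exp}. Fix
$B_1$, $B$ and $R\ge1$. If every kernel satisfying Assumption~\ref{a:kernel}
with these constants has descent at $(R,\gamma)$, then $\gamma\le97\gamma_R$.
\end{enumerate}
\end{theorem}

The constant kernel is admissible both here and in \cite{SR}. Hence
Assumption~\ref{a:exp} holds if and only if, for every admissible kernel and
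every $R>0$, there is a step-size giving descent from all initial laws of KL
divergence at most $R$.

The hypothesis of (a) also holds if the Gaussian kernels of all large
bandwidths have descent at a common $(R,\gamma)$. Indeed, for $\nu\in\cC$ the
field $g_\nu$ converges pointwise, and $\norm{g_\nu}_\cH$ converges, to their
values for $k\equiv1$ as the bandwidth grows, and $\cF$ is lower
semicontinuous.

\subsection{Results for Finitely Many Particles}

Here we use a two-sided moment and one more derivative of the kernel.

\begin{assumption}\label{a:two}
Assumption~\ref{a:exp} holds with $\nabla^2V$ in place of $P$. Moreover,
$\kappa\in C^2(\R^d\times\R^d)$ and $\norm{\nabla_y^2\kappa(x,y)}_{\op}\le B_3$
for all $x,y$.
\end{assumption}

By Lemma~\ref{lem:L0L1}, every $(L_0,L_1)$-smooth $V$ satisfies the first part.
So do the three examples of Section~\ref{sec:assump}. On the simplex with
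$\Psi^*(x)=\log(1+\sum_ie^{x_i})$, one has $\norm{\partial_v\nabla\Psi^*}\le1$
and $\norm{\partial_v^2\nabla\Psi^*}\le2$. The kernel
$k(\theta,\theta')=\exp(-\norm{\theta-\theta'}^2/2)$ therefore has $B_1=B=1$
and $B_3=3$ in every dimension.

\begin{theorem}\label{thm:particles}
Let Assumptions~\ref{a:mirror}, \ref{a:kernel} and \ref{a:two} hold. Fix
$R\ge d$, and set $L=H_0+H_1R$ and
\[
\Gamma=B_1^2L+B_1B\sqrt{LR}+B^2+B_3,\qquad
Q=d\,(B_1^2L+B_3)+B_1B\sqrt{LR}.
\]
Let $\bx_0=(x_0^1,\dots,x_0^N)$ have joint density $p_0$, and put
$\delta_0=\mathbb P\big(p_0(\bx_0)>e^{NR}\bpi^{\otimes N}(\bx_0)\big)$. If
$n\ge1$ and
\begin{equation}\label{eq:stepN}
0<\gamma\le\frac1{1000}\min\Big\{\frac1\Gamma,\ \frac{NR}{nQ}\Big\},
\end{equation}
then, with probability at least $1-\delta_0-(2n+1)e^{-NR}$, the empirical
measures of \eqref{eq:particles} satisfy
\[
\frac1n\sum_{j=0}^{n-1}\IS(\mu_j\mid\pi)\le\frac{6R}{n\gamma}.
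\]
For the largest $\gamma$ in \eqref{eq:stepN}, the right side equals
$6000\max\{R\Gamma/n,\ Q/N\}$.
\end{theorem}

Since $Q\le R\Gamma$, the step $\gamma=1/(1000\Gamma)$ is allowed for every
$n\le N$. It does not depend on $N$, and it gives error $\cO(1/N)$ at $n=N$.

For independent initial particles with law $\nu$, we have $\delta_0=0$ if
$\nu\le e^R\bpi$. If only $\cF(\nu)<R$, then $\delta_0\to0$ as $N\to\infty$ by
the law of large numbers. For any initial law, Markov's inequality gives
$\delta_0\le(\KL(p_0\mid\bpi^{\otimes N})+1)/(NR)$.

\begin{corollary}\label{cor:particles}
Let Assumptions~\ref{a:mirror} and \ref{a:kernel} and the kernel condition of
Assumption~\ref{a:two} hold. Let $V$ be $(L_0,L_1)$-smooth with
$V(0),\norm{\nabla V(0)}=\tilde\cO(d)$, and treat $L_0,L_1,B_1,B,B_3$ as
constants. Draw the $x_0^i$ independently and uniformly from the unit ball.
Then $n=N=\tilde\cO(d^2/\varepsilon)$ and $\gamma=1/(1000\Gamma)$ give
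$\frac1n\sum_{j<n}\IS(\mu_j\mid\pi)\le\varepsilon$ with probability at least
$1-(2N+1)e^{-Nd}$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

One exponential moment of the Hessian characterizes the $C^2$ targets for which
population MSVGD has a path-independent descent lemma for all admissible
kernels. Its two-sided form yields the rate $\cO(1/n+1/N)$ for the
implementable algorithm. The converse concerns guarantees that cover the whole
kernel class, and a particular kernel may tolerate more targets or longer
steps. At a fixed step-size, the finite-particle theorem covers a number of
iterations proportional to $N$, and it is a bound in probability, whereas
\cite{BBG,LGLN} bound expectations. As in \cite{SR}, the rates concern the
time-averaged Mirrored Stein Fisher information. Rates in stronger metrics
would need further conditions on the kernel and the target.

\appendix
\part*{Appendix}

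All proofs take place in the mirrored space. We write $u=\norm{\nabla V}$. The
cutoffs $\chi_M$ are smooth and compactly supported, with $0\le\chi_M\uparrow1$
and $\sup\norm{\nabla\chi_M}\to0$.

\section{Proof of Proposition~\ref{prop:step}}

We expand the KL divergence along the step, as in \cite{Liu,Korba,Salim}, and
close the estimate with the following elementary fact.

\begin{lemma}\label{lem:ode}
Let $\varphi\in C^2[0,t_0]$ with $\varphi'(0)=-s<0$, and let
$0\le\lambda\le s/t_0$. Suppose that $\varphi''(t)\le\lambda$ whenever
$\varphi(t)\le\varphi(0)$. Then $\varphi(t_0)\le\varphi(0)-st_0/2$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first zero of $\varphi'$, or $t_0$ if there is none. On
$[0,\tau]$ we have $\varphi\le\varphi(0)$, hence $\varphi'(t)\le-s(1-t/t_0)$.
This forces $\tau=t_0$, and integrating gives the claim.
\end{proof}

Let $\nu=\bar\mu_n$, $g=g_\nu$ and $\phi_t=\Id-tg$. We may assume $g\ne0$. For
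$t\le\gamma$, Lemma~\ref{lem:gram} gives $\norm{tJg}_{\op}\le1/2$, so $\phi_t$
is a $C^1$ diffeomorphism of $\R^d$. Keep $g$ fixed and truncate the measure:
let $\rho_t=(\phi_t)_\#\nu^M$ and $\varphi(t)=\cF(\rho_t)$. By a change of
variables,
\[
\varphi(t)=\cF(\nu^M)+\int\big[V\circ\phi_t-V-\log\det(\Id-tJg)\big]\,d\nu^M .
\]
The support is compact, so we may differentiate twice under the integral. By
\eqref{eq:stein}, $\varphi'(0)=-s_M$ with $s_M=\inner{g_{\nu^M}}{g}_\cH$, and
\[
\varphi''(t)=\int\Big[g^\top(\nabla^2V\circ\phi_t)\,g
+\tr\big(((\Id-tJg)^{-1}Jg)^2\big)\Big]\,d\nu^M .
\]
The trace is at most $\norm{(\Id-tJg)^{-1}Jg}_{\HS}^2\le4B^2\norm g_\cH^2$. For
the other term, diagonalize $G_g=\sum_i\sigma_iv_iv_i^\top$, where
$\sigma_i\ge0$ and $\sum_i\sigma_i=\norm g_\cH^2$. Since $\nabla^2V\preceq P$,
$P\succeq0$ and $gg^\top\preceq B_1^2G_g$,
\[
\int g^\top(\nabla^2V\circ\phi_t)\,g\,d\nu^M
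\le B_1^2\sum_i\sigma_i\int v_i^\top Pv_i\,d\rho_t
\le B_1^2\norm g_\cH^2\,\Lambda(\varphi(t)).
\]
Thus, whenever $\varphi(t)\le\varphi(0)$,
\[
\varphi''(t)\le\lambda_M:=\big(B_1^2\Lambda(\cF(\nu^M))+4B^2\big)\norm g_\cH^2 .
\]

Now let $M\to\infty$. Since $\int u\,d\nu\le dS(R)<\infty$, dominated
convergence gives $s_M\to\norm g_\cH^2$. Monotonicity of $\Lambda$ and its
continuity at $R$ give $\limsup\lambda_M\le\norm g_\cH^2/\gamma$. For fixed
$t_0<\gamma$, Lemma~\ref{lem:ode} therefore applies for all large $M$, and lower
semicontinuity yields
\[
\cF((\phi_{t_0})_\#\nu)\le\cF(\nu)-\frac{t_0}2\norm g_\cH^2 .
\]
Letting $t_0\uparrow\gamma$ and using lower semicontinuity again proves
\eqref{eq:descent}. \qed

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:L0L1}]
Let $u_0=L_0/L_1+4dL_1$, $t\ge u_0$ and $\delta>0$. Take a $C^1$ function $w$
with $0\le w'\le1$ that vanishes on $[0,t]$ and is constant on
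$[t+\delta,\infty)$. With $\omega=\nabla V/u$, the field $Y=w(u)\omega$ is
bounded and $C^1$. Where $u\ge u_0$ we have $L_0+L_1u\le2L_1u$ and
$2dL_1\le u/2$. Hence
\[
\dv Y=w'(u)\,\omega^\top\nabla^2V\omega
+\frac{w(u)}u\big(\Delta V-\omega^\top\nabla^2V\omega\big)
\le2L_1u\,w'(u)+\tfrac12u\,w(u),
\]
because the bracket is the trace of $\nabla^2V$ on $\omega^\perp$. Integration
by parts gives
\[
\int\chi_M\,u\,w(u)\,d\bpi
=\int\big(\chi_M\dv Y+\inner{\nabla\chi_M}{Y}\big)\,d\bpi .
\]
Absorbing the term $\frac12uw(u)$ and letting $M\to\infty$, we get
$\int uw(u)\,d\bpi\le4L_1\int uw'(u)\,d\bpi$.

Put $q(t)=\bpi(u\ge t)$. The final value of $w$ can be arbitrarily close to
$\delta$, so after dividing by $t+\delta$,
\[
\delta\,q(t+\delta)\le4L_1\big(q(t)-q(t+\delta)\big).
\]
Iterate this $j$ times with $\delta=s/j$ and let $j\to\infty$. We obtain
$q(u_0+s)\le e^{-s/(4L_1)}$, and so $\int e^{(u-u_0)/(8L_1)}d\bpi\le2$.
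Finally,
\[
\frac{L_0+L_1u-H_0}{H_1}=\frac{u-u_0}{8L_1}-\frac{3d}4
\qquad\text{and}\qquad2e^{-3/4}<1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The function $h_v=\sum_iv_ih_i\in\cH_0$ has squared norm $v^\top G_hv$. For
unit vectors $v,v'$,
\[
\inner{v}{h(x)}=\inner{h_v}{\Phi(x)}_{\cH_0},\qquad
v^\top Jh(x)v'=\inner{h_v}{\partial_{v'}\Phi(x)}_{\cH_0}.
\]
Cauchy--Schwarz gives $hh^\top\preceq B_1^2G_h$ and
$Jh\,Jh^\top\preceq B^2G_h$. Taking operator norms and traces gives the three
bounds. The last claim follows from
$(g_\nu)_v=\int(\Phi\,\partial_vV-\partial_v\Phi)\,d\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profiles}]
Monotonicity is clear, and the Donsker--Varadhan inequality gives
$\Lambda(R)\le H_0+H_1R$. If $\Lambda(0)=0$, then $V$ is concave and $e^{-V}$
is not integrable, so $\Lambda>0$. For $0<\alpha\le1$, replacing $\nu$ by
$\alpha\nu+(1-\alpha)\bpi$ and using convexity of $\cF$ shows that
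\begin{equation}\label{eq:scale}
\Lambda(R/\alpha)\le\Lambda(R)/\alpha .
\end{equation}
Together with monotonicity, this gives continuity on $(0,\infty)$.

To prove \eqref{eq:self}, suppose that $s=\int\partial_vV\,d\nu>0$. Let $\nu_t$
be the translate of $\nu$ by $-tv$, and set
\[
\varphi(t)=\cF(\nu_t)=\cF(\nu)+\int[V(x-tv)-V(x)]\,d\nu(x).
\]
Then $\varphi'(0)=-s$ and
$\varphi''(t)=\int\partial_v^2V\,d\nu_t\le\Lambda(\varphi(t))$.
Lemma~\ref{lem:ode} with $\lambda=\Lambda(\cF(\nu))$ and $t_0=s/\lambda$ gives
$0\le\cF(\nu)-s^2/(2\lambda)$, which is \eqref{eq:self}.

Finally, let $\cF(\nu)\le R$, and let $E$ be bounded with $\alpha=\nu(E)>0$. By
\eqref{eq:cond}, $\cF(\nu_E)\le(R+1)/\alpha$. Then \eqref{eq:self} and
\eqref{eq:scale} give
\[
\int_E\partial_vV\,d\nu=\alpha\int\partial_vV\,d\nu_E
\le\sqrt{2(R+1)\Lambda(R+1)} .
\]
Let $E$ increase to $\{\partial_vV>0\}$, and add the same bound for $-v$. Since
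$2\sqrt2<3$, the bound on $S$ follows.
\end{proof}

\section{Main Theory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\cF(\bar\mu_n)\le R$. By Lemma~\ref{lem:gram},
\[
2\gamma B\norm{g_{\bar\mu_n}}_*\le\gamma\big(2B_1B\,S(R)+2B^2\big)\le1 .
\]
So Proposition~\ref{prop:step} applies. It gives \eqref{eq:descent}, and in
particular $\cF(\bar\mu_{n+1})\le R$. Induction proves the first claim, and
\eqref{eq:explicit} follows from Lemma~\ref{lem:profiles}.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
Summing \eqref{eq:descent} gives the first bound. In case (a), take $H_0=\beta$
and let $H_1\downarrow0$ in \eqref{eq:explicit}, which gives
$\gamma_R^{-1}=\cO(\sqrt R)$. In case (b) we may assume $L_1>0$.
Lemma~\ref{lem:L0L1} gives $L_R=\cO(R+d)$, so $\gamma_R^{-1}=\cO(R+d)$.

For the last claim, Gr\"onwall's inequality along rays gives
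$u\le e^{L_1}(u(0)+L_0)$ on the unit ball. This ball contains a cube of side
$d^{-1/2}$. Hence on the ball
\[
\log\frac{\bar\mu_0}{\bpi}\le\frac d2\log d+V(0)+e^{L_1}(u(0)+L_0),
\]
and we take for $R$ the larger of $d$ and the right side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

For $\nu\in\cC$ let $b(\nu)=\int\nabla V\,d\nu$. When $k\equiv1$, one step
translates $\nu$ by $-\gamma b(\nu)$. Descent at $(R,\gamma)$ then means that
\begin{equation}\label{eq:const}
\int[V(x-\gamma b(\nu))-V(x)]\,d\nu(x)\le-\frac\gamma2\norm{b(\nu)}^2
\qquad(\nu\in\cC,\ \cF(\nu)\le R).
\end{equation}
Since $\cF\ge0$, it also gives $\norm{b(\nu)}\le\sqrt{2R/\gamma}$ for these
$\nu$.

\begin{proof}[Proof of part (a)]
\emph{Step 1: measures with prescribed small $b$.} Choose $\nu\in\cC$ with
$\cF(\nu)<R/4$, and let $\nu_t$ be its translate by $tv$. The function
$\cF(\nu_t)$ has derivative $\inner{b(\nu_t)}{v}$. It tends to infinity, being
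at least $-\log\bpi(\operatorname{supp}\nu_t)$. So its derivative is positive
at some time before it first reaches $R/4$.

Thus the convex set $\{b(\rho):\rho\in\cC,\ \cF(\rho)\le R/4\}$ lies in no
half-space $\{\inner\cdot v\le0\}$, and therefore has $0$ as an interior point.
Consequently there are $\eta>0$ and a convex hull
$\cK\subset\cC\cap\{\cF\le R/4\}$ of finitely many measures such that $b(\cK)$
contains the closed ball of radius $\eta$ about $0$. Fix $\rho_0\in\cK$ with
$b(\rho_0)=0$, and let
$C_0=\sup_{\rho\in\cK}\int\norm{\nabla^2V}_{\op}d\rho<\infty$.

\emph{Step 2: measures with $b=0$.} Let $\nu\in\cC$ satisfy $\cF(\nu)\le R$ and
$b(\nu)=0$. Take $\rho\in\cK$ with $b(\rho)=\eta v$, and apply \eqref{eq:const}
to $(1-s)\nu+s\rho$. As $s\downarrow0$, Taylor's formula gives
\[
-\gamma s^2\eta^2+\frac{\gamma^2s^2\eta^2}2\int\partial_v^2V\,d\nu+o(s^2)
\le-\frac\gamma2s^2\eta^2 .
\]
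Hence
\begin{equation}\label{eq:centered}
\int\partial_v^2V\,d\nu\le1/\gamma .
\end{equation}

\emph{Step 3: general measures.} Given $\nu\in\cC$, let
$\alpha_0=R/(2R+2\cF(\nu))\le1/2$. The mixture
$(1-\alpha_0)\rho_0+\alpha_0\nu$ has $\cF\le R$, so
$\alpha_0\norm{b(\nu)}\le\sqrt{2R/\gamma}$. Put $\alpha=c\alpha_0$ with
$c=\min\{1,\frac\eta2\sqrt{\gamma/(2R)}\}$. Then
$\frac\alpha{1-\alpha}\norm{b(\nu)}\le\eta$, so for some $\rho\in\cK$ the
mixture $(1-\alpha)\rho+\alpha\nu$ has $b=0$ and $\cF\le R$. Applying
\eqref{eq:centered} to it gives
\[
\int\partial_v^2V\,d\nu\le\frac{1/\gamma+C_0}\alpha=a\,(R+\cF(\nu)),
\qquad a=\frac{2(1/\gamma+C_0)}{cR}.
\]
By \eqref{eq:dual},
\begin{equation}\label{eq:direction}
\int\exp(\partial_v^2V/a)\,d\bpi\le e^R\qquad\text{for every }v .
\end{equation}

\emph{Step 4: the top eigenvalue.} Let $\ell=\lambda_{\max}(\nabla^2V)$ and
$W=1+\norm{\nabla^2V}_{\op}$. Integration by parts gives
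\[
\int\chi_M^2\,\partial_v^2V\,d\bpi
=\int\big[\chi_M^2(\partial_vV)^2-2\chi_M\,\partial_v\chi_M\,\partial_vV\big]d\bpi
\ge-\int(\partial_v\chi_M)^2d\bpi .
\]
The positive part of $\partial_v^2V$ is $\bpi$-integrable by
\eqref{eq:direction}, so the negative part is integrable too. This holds for
every $v$, and polarization gives $\int W\,d\bpi<\infty$.

If $v$ makes an angle at most $W(x)^{-1/2}$ with a top eigenvector of
$\nabla^2V(x)$, then $\partial_v^2V(x)\ge\ell(x)-2$. These $v$ form at least a
fraction $c_dW(x)^{-d}$ of the sphere, where $c_d>0$ depends only on $d$.
Averaging \eqref{eq:direction} over $v$ therefore gives
$\int e^{\ell/a}W^{-d}d\bpi<\infty$. By H\"older's inequality,
\[
\int e^{\ell/(a(d+1))}d\bpi
\le\Big(\int e^{\ell/a}W^{-d}d\bpi\Big)^{\frac1{d+1}}
\Big(\int W\,d\bpi\Big)^{\frac d{d+1}}<\infty . \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{The curvature term.} The kernel $k\equiv B_1^2$ gives \eqref{eq:const}
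with $\gamma B_1^2$ in place of $\gamma$. Since $V$ is even, symmetrizing $\nu$
under $x\mapsto-x$ makes $b(\nu)=0$, preserves $\int\partial_v^2V\,d\nu$ and
does not increase $\cF$. Since $V$ is convex, $P=\nabla^2V$. So
\eqref{eq:centered} gives $\gamma B_1^2\int v^\top Pv\,d\nu\le1$ for all
$\nu\in\cC$ with $\cF(\nu)\le R$. Truncation extends this to all $\nu$ with
$\cF(\nu)<R$, and continuity of $\Lambda$ gives
\begin{equation}\label{eq:low1}
\gamma B_1^2\Lambda(R)\le1 .
\end{equation}

\emph{The other two terms.} Assume $B>0$, since otherwise we are done. We show
that a step that is too long sends positive mass to a null set.

By the definition of $S$, there are $v$, a measure $\nu$ with $\cF(\nu)\le R$
and a bounded set $E$ such that $\int_E\partial_vV\,d\nu\ge S(R)/3$. With
$\alpha=\nu(E)$ and $\rho_0$ from Step 1, put
$\rho=\frac\alpha8\nu_E+(1-\frac\alpha8)\rho_0\in\cC$. By \eqref{eq:cond} and
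$R\ge1$,
\[
\cF(\rho)\le R/2,\qquad\int\partial_vV\,d\rho\ge S(R)/24 .
\]

Let $\sigma$ be $C^1$ and $1$-periodic, with $|\sigma'|\le1$, $\sigma'=1$ on
$[0,\frac13]$ and $\sigma'=-1$ on $[\frac12,\frac56]$. Let $q$ be the
$1$-periodic function equal to $1$ on the first interval, $2$ on the second and
$0$ elsewhere. The means of $q$, $q\sigma'$ and $q\log q$ are $1$, $-\frac13$
and $\frac23\log2<\frac12$. For $\delta>0$ define a probability measure and a
function by
\[
\rho^\delta(dx)\propto q(\inner vx/\delta)\,\rho(dx),\qquad
f(x)=\frac{B_1}2+B\delta\,\sigma(\inner vx/\delta).
\]
As $\delta\downarrow0$, a bounded periodic function of $\inner vx/\delta$
converges to its mean when tested against $L^1(\R^d)$. Hence
$\cF(\rho^\delta)\to\cF(\rho)+\frac23\log2<R$, and
\[
c_\delta:=\int(f\,\partial_vV-\partial_vf)\,d\rho^\delta
\longrightarrow\frac{B_1}2\int\partial_vV\,d\rho+\frac B3
\ge\frac{B_1S(R)}{48}+\frac B3 .
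\]

Suppose that $\gamma Bc_\delta>1$ for a small $\delta$. The kernel
$\kappa(x,y)=f(x)f(y)/(\gamma Bc_\delta)$, transported to $\Omega$ by the
mirror map, then satisfies Assumption~\ref{a:kernel}. For this kernel,
\[
\inner{v}{x-\gamma g_{\rho^\delta}(x)}=\inner vx-f(x)/B,
\]
which is constant on each slab where $\sigma'=1$. These slabs carry
$\rho^\delta$-mass tending to $1/3$. The next iterate thus charges a countable
union of hyperplanes and has infinite KL divergence, contradicting descent.

Therefore $\gamma(B_1BS(R)/48+B^2/3)\le1$, which implies
$\gamma(2B_1BS(R)+4B^2)\le96$. Adding \eqref{eq:low1} completes the proof.
\end{proof}

\section{The Case of Finitely Many Particles}

We work under the hypotheses of Theorem~\ref{thm:particles}. Write
$\Pi=\bpi^{\otimes N}$, and let $T:\R^{Nd}\to\R^{Nd}$ be the $C^1$ map
\eqref{eq:particles}. For $\bx=(x^1,\dots,x^N)$, let $g_\bx$ be the field of
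its empirical measure and $I(\bx)=\norm{g_\bx}_\cH^2$. For a function $f$ on
$\R^d$, write $f[\bx]=\frac1N\sum_if(x^i)$. Set
\[
r=(6H_1)^{-1/2},\qquad
m(x)=\sup_{0<\norm{y-x}\le r}\frac{\norm{\nabla V(y)-\nabla V(x)}}{\norm{y-x}} .
\]
The function $m$ is finite and lower semicontinuous. It satisfies
$\norm{\nabla^2V}_{\op}\le m$ and
\begin{equation}\label{eq:taylor}
|V(y)-V(x)-\inner{\nabla V(x)}{y-x}|\le\tfrac12m(x)\norm{y-x}^2
\qquad(\norm{y-x}\le r).
\end{equation}
Define the set of good configurations
\[
\cG=\big\{\bx:\ u[\bx]\le17\sqrt{LR},\ \ m[\bx]\le168L\big\}.
\]
We show that $\cG$ has nearly full $\Pi$-measure, and that on $\cG$ the map $T$
is injective and expands $\Pi$-measure wherever $I$ is large. As $\Pi$ has
total mass one, few trajectories can keep $I$ large.

\begin{lemma}\label{lem:good}
$\Pi(\cG^c)\le2e^{-3NR}$.
\end{lemma}

\begin{proof}
\emph{The gradient.} Let $\tau=\sqrt{2L/R}$. Since $H_0+H_1t\le L(R+t)/R$,
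inequality \eqref{eq:self} gives $\int\partial_vV\,d\nu\le\tau(\cF(\nu)+R)$ on
$\cC$. By \eqref{eq:dual}, $\int e^{\partial_vV/\tau}d\bpi\le e^R$. The unit
sphere has a $\frac12$-net with at most $5^d$ points, and
$u\le2\max_v\partial_vV$ over this net. So
$\int e^{u/(2\tau)}d\bpi\le5^de^R\le e^{3R}$. As $12\tau R\le17\sqrt{LR}$,
Markov's inequality gives
\begin{equation}\label{eq:utail}
\Pi\big(u[\bx]>17\sqrt{LR}\big)\le e^{-3NR}.
\end{equation}

\emph{A maximal function.} Let $f=\exp((\norm{\nabla^2V}_{\op}-H_0)/H_1)$, so
that $\int f\,d\bpi\le1$. Define $Z(x)=\sup_D\bpi(D)^{-1}\int_Df\,d\bpi$, where
$D$ ranges over balls centered at $x$. The constant in the Besicovitch covering
theorem is at most $5^d$ \cite{FL}, which gives the standard weak-type bound
$\bpi(Z>t)\le5^d/t$. Hence $\int Z^{1/2}d\bpi\le2\cdot5^{d/2}\le e^{2R}$, and
\begin{equation}\label{eq:ztail}
\Pi\big((\log Z)[\bx]>10R\big)\le e^{-3NR}.
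\end{equation}

\emph{Control of $m$.} We adapt the classical bound of difference quotients by
maximal functions (see \cite{Haj}). Let $0<s=\norm{y-x}\le r$, let $D$ be the
closed ball of radius $s$ about $x$, and let $\avg$ denote Lebesgue averages.
For $z\in D$ and $0<t\le1$, the ball $D_t=z+t(D-z)$ lies in $D$ and has volume
$t^d|D|$. By Jensen's inequality,
\[
\avg_{D_t}\norm{\nabla^2V}_{\op}
\le H_0+H_1\big(d\log(1/t)+\log\avg_Df\big).
\]
Integrating along the segments from $z$ to the points of $D$ gives
\[
\norm{\nabla V(z)-\avg_D\nabla V}
\le\max_{z'\in D}\norm{z'-z}\,\big(H_0+H_1d+H_1\log\avg_Df\big).
\]
By \eqref{eq:taylor}, $\max_DV-\min_DV\le2ru(x)+r^2m(x)$, and therefore
\[
\log\avg_Df\le\log Z(x)+2ru(x)+r^2m(x).
\]
Use these bounds at $z=x$ and $z=y$, divide by $s$ and take the supremum over
$y$. This gives
\[
m\le3\big(H_0+H_1d+H_1\log Z+2H_1ru\big)+3H_1r^2m .
\]
Since $m$ is finite, $3H_1r^2=1/2$ and $2H_1r\le\sqrt{H_1}$, it follows that
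\[
m\le6\big(H_0+H_1d+H_1\log Z+\sqrt{H_1}\,u\big).
\]
Outside the events in \eqref{eq:utail} and \eqref{eq:ztail}, we conclude that
$m[\bx]\le6(L+10L+17L)=168L$.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $\gamma\Gamma\le10^{-3}$. Then $T$ is injective on $\cG$, and the function
$\cJ(\bx)=|\det JT(\bx)|\,\Pi(T\bx)/\Pi(\bx)$ satisfies
\[
\log\cJ(\bx)\ge\frac{N\gamma}2I(\bx)-1000\gamma Q\qquad(\bx\in\cG).
\]
\end{lemma}

\begin{proof}
Assumption~\ref{a:kernel} gives $|\kappa|\le B_1^2$ and
$\norm{\nabla_y\kappa}\le B_1B$. Define
\[
a=B_1^2m+B_1Bu+B_3,\qquad\tilde a=d\,(B_1^2m+B_3)+B_1Bu .
\]
For $\bx\in\cG$ we have $a[\bx]\le168\Gamma$ and $\tilde a[\bx]\le168Q$.
Lemma~\ref{lem:gram} gives $\norm{g_\bx}_*\le17B_1\sqrt{LR}+B$. Since
$H_1R\le L$ and $R\ge1$, both $B\norm{g_\bx}_*$ and
$\sqrt{H_1}B_1\norm{g_\bx}_*$ are at most $17\Gamma$. Thus, for all $z$,
\begin{equation}\label{eq:small}
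\gamma\norm{g_\bx(z)}\le r/2,\qquad
\gamma\norm{Jg_\bx(z)}_{\op}\le1/4,\qquad\gamma a[\bx]\le1/4 .
\end{equation}

\emph{Injectivity.} Let $T\bx=T\by$ with $\bx,\by\in\cG$. By \eqref{eq:small},
$\delta:=\max_i\norm{x^i-y^i}\le r$. The definition of $m$ and the kernel
bounds give $\norm{\xi(z,x^j)-\xi(z,y^j)}\le a(x^j)\delta$ for all $z$. Hence
\[
\norm{x^i-y^i}\le\gamma\norm{g_\bx(x^i)-g_\bx(y^i)}
+\gamma\norm{g_\bx(y^i)-g_\by(y^i)}\le\delta/4+\delta/4,
\]
so $\delta=0$.

\emph{The determinant.} Fix $\bx\in\cG$, and write $g=g_\bx$ and
$U_i=\gamma Jg(x^i)$. The $(i,j)$ block of $JT(\bx)$ is
$\mathbf 1_{i=j}(\Id-U_i)-\frac\gamma NJ_y\xi(x^i,x^j)$, where
\[
J_y\xi=\kappa\,\nabla^2V(y)+\nabla V(y)(\nabla_y\kappa)^\top-\nabla_y^2\kappa .
\]
So $\det JT=\det(\Id-E)\prod_i\det(\Id-U_i)$, where $E$ has blocks
$E_{ij}=\frac\gamma N(\Id-U_i)^{-1}J_y\xi(x^i,x^j)$. The middle term of
$J_y\xi$ has rank at most one, so
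\[
\norm{E_{ij}}_{\op}\le\frac{2\gamma a(x^j)}N,\qquad
\norm{E_{ij}}_{\tr}\le\frac{2\gamma\tilde a(x^j)}N .
\]
The first bound shows that $E$ has operator norm at most $1/2$ for the norm
$\max_i\norm{z^i}$ on $\R^{Nd}$. Therefore
$\log\det(\Id-E)=-\sum_{l\ge1}\tr(E^l)/l$. Expand
\[
\tr(E^l)=\sum_{i_1,\dots,i_l}\tr(E_{i_1i_2}\cdots E_{i_li_1}),
\]
and bound one factor in trace norm and the others in operator norm. This gives
$|\tr(E^l)|\le2\gamma\tilde a[\bx]\,2^{1-l}$, and so
\begin{equation}\label{eq:detE}
\log\det(\Id-E)\ge-4\gamma\tilde a[\bx]\ge-1000\gamma Q .
\end{equation}
Note that this loss does not grow with $N$.

For the remaining factors, the same series and the bound
$|\tr(U_i^l)|\le\norm{U_i}_{\HS}^2\norm{U_i}_{\op}^{l-2}$ for $l\ge2$ give
\[
\log\det(\Id-U_i)\ge-\gamma\dv g(x^i)-\gamma^2B^2I(\bx).
\]

\emph{The potential.} By \eqref{eq:taylor}, \eqref{eq:small} and
Lemma~\ref{lem:gram},
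\[
V(x^i)-V(x^i-\gamma g(x^i))
\ge\gamma\inner{\nabla V(x^i)}{g(x^i)}-\frac{\gamma^2}2m(x^i)B_1^2I(\bx).
\]
Sum the last two inequalities over $i$. By \eqref{eq:stein}, the first-order
terms add up to $N\gamma I(\bx)$. With \eqref{eq:detE},
\[
\log\cJ(\bx)\ge N\gamma I(\bx)\big(1-84\gamma B_1^2L-\gamma B^2\big)-1000\gamma Q,
\]
and the bracket is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
For $0\le l\le n$ define
\[
A_l=\{\bx:\ T^j\bx\in\cG\text{ for }0\le j<l\},\qquad
\Sigma_l(\bx)=\frac{N\gamma}2\sum_{j<l}I(T^j\bx).
\]
By Lemma~\ref{lem:expand}, $T^l$ is injective on $A_l$. By the same lemma and
\eqref{eq:stepN}, $\prod_{j<l}\cJ(T^j\bx)\ge\exp(\Sigma_l(\bx)-NR)$ on $A_l$.
The change of variables formula for a $C^1$ map that is injective on a Borel
set then gives, for every Borel set $Y$,
\begin{equation}\label{eq:volume}
\int_{A_l}\mathbf 1_Y(T^l\bx)\,e^{\Sigma_l(\bx)}\,d\Pi(\bx)\le e^{NR}\,\Pi(Y).
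\end{equation}
Taking $Y=\cG^c$ and using Lemma~\ref{lem:good}, we get
$\Pi(A_l\setminus A_{l+1})\le2e^{-2NR}$ for $l<n$. Taking $l=n$ and
$Y=\R^{Nd}$, we get $\Pi(A_n\cap\{\Sigma_n>3NR\})\le e^{-2NR}$. Since
$A_0=\R^{Nd}$,
\[
\Pi(\Sigma_n>3NR)\le(2n+1)e^{-2NR}.
\]
Outside an event of probability $\delta_0$ we have
$p_0(\bx_0)\le e^{NR}\Pi(\bx_0)$. Therefore
\[
\mathbb P\big(\Sigma_n(\bx_0)>3NR\big)\le\delta_0+(2n+1)e^{-NR}.
\]
The inequality $\Sigma_n(\bx_0)\le3NR$ is the asserted bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Take $R$ from the last part of Corollary~\ref{cor:pop}, so that
$d\le R=\tilde\cO(d)$ and $\delta_0=0$. By Lemma~\ref{lem:L0L1},
Assumption~\ref{a:two} holds with $L=\cO(R)$, and hence $\Gamma=\cO(R)$.
Theorem~\ref{thm:particles} with $n=N$ bounds the average by
$6000R\Gamma/N=\tilde\cO(d^2/N)$.
\end{proof}

\end{document}
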